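# The best asymptotic error for measures of directed dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ have a continuous distribution function $F_Y$, and let $\mathbf X$ be an arbitrary random vector. Chatterjee's $\xi$ and the dependence functions $\phi$ and $\kappa$ are determined by the law of the conditional distribution of $F_Y(Y)$ given $\mathbf X$. For a bounded function $T$ of this law, we study the smallest asymptotic error $e(T)$ that an estimator based on i.i.d. data can guarantee at every fixed distribution. Suppose that $T$ is the mean of a bounded Borel functional of the conditional distribution that is $L^1$-continuous on uniformly bounded densities. We prove that $J(T)/2\le e(T)\le J(T)$, with sharp constants, where $J(T)$ is the largest population error that survives ever finer discretization of $\mathbf X$. For such means, an additive rank statistic of Chatterjee's type has error at most $2e(T)$. For arbitrary bounded $T$, we characterize $e(T)=0$ through the Blackwell order and show that a function of neighboring ranks attains $e(T)$. As an application, we compute $e(\phi(t))$ for every $t$.

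## 1 Introduction

Chatterjee's rank correlation $\xi$ [7, 2] owes much of its appeal to the fact that it can be estimated consistently without a model. Throughout, $Y$ has a continuous distribution function $F_Y$, $\mathbf X$ is an arbitrary random vector in $\mathbb R^d$, and $V=F_Y(Y)$. Let $V'$ be a second, conditionally independent draw from the law of $V$ given $\mathbf X$. The pair $(V,V')$ is the Markov product [15], and $\xi=1-3\,\mathbb E|V-V'|$. Limbach [18] refined $\xi$ into the dependence functions
$$
\phi(t)=\mathbb P(|V-V'|\le t),\qquad \kappa(t)=1-3\,\mathbb E\min\{|V-V'|,t\}.
$$
The nearest-neighbor estimator of $\kappa$ in [18] is uniformly consistent. For $\phi$, consistency is proved at continuity points. The value $\phi(0)$, which records conditional atoms, is recovered along thresholds that depend on the unknown distribution. This raises a general question: which features of directed dependence can be learned without assumptions, and how large is the unavoidable error for the others?

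Let $\lambda$ be Lebesgue measure and $\mathcal P$ the space of probability measures on $[0,1]$ with the weak topology. We call the law $\Lambda_{(Y,\mathbf X)}$ of the random measure $\mathbb P^{V\mid\mathbf X}$ the *profile* of $(Y,\mathbf X)$. It belongs to the set $\mathcal E$ of probability measures $\Lambda$ on $\mathcal P$ with $\int\mu\,\Lambda(d\mu)=\lambda$. A *measure of directed dependence* is any bounded function $T:\mathcal E\to\mathbb R$, and we write $T(Y,\mathbf X)=T(\Lambda_{(Y,\mathbf X)})$.

If $(U,V)$ has the bivariate copula $C$ as its distribution, let $\Lambda_C$ be the profile with response $V$ and predictor $U$. The *best asymptotic error* of $T$ is
$$
e(T)=\inf_{(\hat T_n)}\ \sup_C\ \limsup_{n\to\infty}\ \mathbb E_C|\hat T_n-T(\Lambda_C)|,
$$
where $\hat T_n$ is any Borel function of $n$ i.i.d. observations. Lower bounds on $e(T)$ thus apply even when $d=1$ and both margins are known. Our upper bounds will hold almost surely for every $(Y,\mathbf X)$. The distribution is fixed before $n$ grows, since uniform guarantees already fail for $\xi$ [6].

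We compare $e(T)$ with a quantity that involves no sampling. A *discretization* of $\mathbf X$ is a sequence of finitely valued random variables $\mathbf X^{(j)}$ whose $\sigma$-fields increase and generate $\sigma(\mathbf X)$. Put
$$
J(T)=\sup\ \limsup_{j\to\infty}\ |T(Y,\mathbf X^{(j)})-T(Y,\mathbf X)|,
$$
with the supremum over all $(Y,\mathbf X)$ and all discretizations.

An *average* is a measure of the form
$$
T_h(Y,\mathbf X)=\mathbb E\,h(\mathbb P^{V\mid\mathbf X}),\qquad h:\mathcal P\to\mathbb R\ \text{ bounded and Borel}.
$$
It is *regular* if $h(f_j\lambda)\to h(f\lambda)$ whenever uniformly bounded probability densities $f_j$ converge to $f$ in $L^1$. No continuity is required at measures with a singular part. Regular averages include $\xi$, $\kappa(t)$, $\phi(t)$, the mean of any bounded Borel function of finitely many conditional copies of $V$, the expected largest conditional atom, and the expected singular mass.

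To describe the estimators, fix a Borel injection $\iota:\mathbb R^d\to\mathbb R$, as in [8], with $\iota$ the identity if $d=1$. Sort the sample by $\iota(\mathbf X_i)$, breaking ties by independent uniform labels. Let $r_1,\dots,r_n$ be the ranks of the responses in this order, divided by $n+1$. With indices modulo $n$, set
$$
\hat\mu_i=\frac1{k_n}\sum_{l=0}^{k_n-1}\delta_{r_{i+l}},\qquad k_n=\lceil n^{1/4}\rceil .
$$

**Theorem 1.1.** *Every measure of directed dependence satisfies $e(T)\ge J(T)/2$. If $T$ is a regular average, then*
$$
\tfrac12J(T)\le e(T)\le J(T),
$$
*and neither constant can be improved. Moreover, for a regular average the following are equivalent:*

1. *Some sequence of estimators converges to $T$ in probability under every bivariate copula.*
2. *$T(Y,\mathbf X^{(j)})\to T(Y,\mathbf X)$ for every $(Y,\mathbf X)$ and every discretization.*
3. *There are continuous $h_n:\mathcal P\to\mathbb R$ such that $\frac1n\sum_{i=1}^nh_n(\hat\mu_i)\to T(Y,\mathbf X)$ almost surely for every $(Y,\mathbf X)$.*

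The upper bound is the main point. It does not follow by estimating $T(Y,\mathbf X^{(j)})$ and letting $j$ grow slowly, because that quantity depends on densities, which cannot be learned at a universal rate. The bound is in fact false for general $T$ (Example 2.9).

Theorem 1.1 gives the exact error for the function $\phi$ (Example 2.6). Trivially $e(\phi(1))=0$, while
$$
e(\phi(0))=\frac12,\qquad e(\phi(t))=\frac18\Big(1-\frac{t-|1-mt|}{m}\Big)\quad(0<t<1), \tag{1}
$$
where $m$ is an odd integer with $|m-1/t|\le1$. For $\phi(0)$, no estimator therefore has a better guarantee than the constant $1/2$.

Two further results cover all measures of directed dependence. Theorem 2.5 shows that $e(T)=0$ exactly when $T$ is a left-continuous function of a lower semicontinuous measure satisfying the data processing inequality. Theorem 3.2 shows that blocks of neighboring ranks always attain $e(T)$. It also shows that pairs of consecutive ranks come within a factor of two for linear functionals of the Markov product.

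Earlier work treats particular coefficients [2, 7, 12] or weakly continuous functionals of the Markov product [1, 15]. Topological criteria for consistency go back to Le Cam and Schwartz [17] and Dembo and Peres [11]. Boeken et al. [5] give such criteria for finite-precision tests and apply them to conditional independence; see also [24]. The first equivalence in Theorem 2.3 is a quantitative criterion of the Dembo–Peres type, and we use it as a tool. Our contribution is to pass from such a condition to the computable quantity $J(T)$, to the Blackwell order, and to statistics of Chatterjee's form. Techniques taken from other areas are credited where they occur.

## 2 The profile $\Lambda$ and the error $e(T)$

### 2.1 Properties of $\Lambda$

Give $\mathcal P$ the metric $W(\mu,\nu)=\int_0^1|F_\mu-F_\nu|\,d\lambda$. Give the space $\mathcal Q$ of probability measures on $\mathcal P$ the induced Wasserstein metric $\rho$. The spaces $\mathcal P$, $\mathcal Q$ and $\mathcal E\subset\mathcal Q$ are compact. So is the space $\mathcal C$ of bivariate copulas with the uniform metric $d_\infty$, which metrizes weak convergence.

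The *Blackwell order* [4] is defined by $\Lambda'\preceq\Lambda$ if there are random measures $M'\sim\Lambda'$ and $M\sim\Lambda$ with $\mathbb E[M\mid M']=M'$. Replacing $\mathbf X$ by a function of $\mathbf X$ and independent noise lowers the profile in this order. Monotonicity for $\preceq$ is thus the data processing inequality.

By Cartier's theorem [22, Section 15], $\Lambda'\preceq\Lambda$ holds if and only if $\int h\,d\Lambda'\le\int h\,d\Lambda$ for all continuous convex $h$. Hence $\preceq$ is transitive and has a closed graph. For compact $K\subset\mathcal E$, the set $K^\downarrow$ of profiles below some element of $K$ is therefore a closed lower set.

The function $\xi(\Lambda)=6\iint(F_\mu(v)-v)^2\,dv\,\Lambda(d\mu)$ is continuous. For $M,M'$ as above,
$$
\xi(\Lambda)-\xi(\Lambda')=6\,\mathbb E\int(F_M-F_{M'})^2\,d\lambda .
$$
So $\xi$ is nondecreasing, and
$$
\Lambda'\preceq\Lambda\ \text{ and }\ \xi(\Lambda')=\xi(\Lambda)\quad\Longrightarrow\quad\Lambda'=\Lambda. \tag{2}
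$$

Write $\Lambda_j\nearrow\Lambda$ if $\Lambda_j\preceq\Lambda$ for all $j$ and $\Lambda_j\to\Lambda$; the sequence need not be monotone. By martingale convergence, the profiles of any discretization converge in this sense.

For $(U,V)\sim C$, let $\mu_u^C$ be the law of $V$ given $U=u$. Let $\mathcal D_k$ be the family of dyadic intervals of length $2^{-k}$. For $I\in\mathcal D_k$, the law of $V$ given $U\in I$ has a density $f_I^C\le2^k$, which is affine in $C$. Testing against indicators of intervals shows that
$$
C_j\to C\quad\Longrightarrow\quad f_I^{C_j}\to f_I^C\ \text{ weakly in }L^2. \tag{3}
$$
The profile $\Lambda_{C,k}=2^{-k}\sum_{I\in\mathcal D_k}\delta_{f_I^C\lambda}$ is therefore continuous in $C$. Since $\Lambda_{C,k}\nearrow\Lambda_C$, the map $C\mapsto\Lambda_C$ is Borel. For a function $T$ on $\mathcal E$ we put $\tilde T(C)=T(\Lambda_C)$. The *fibre* of $\Lambda$ is the set $\{C:\Lambda_C=\Lambda\}$.

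Part (i) of the next lemma is familiar from weak optimal transport [3]. Part (ii) is a version of the density of shuffles [19].

**Lemma 2.1.**

*(i) If $C_j\to C$ and $\Lambda_{C_j}\to\Lambda$, then $\Lambda_C\preceq\Lambda$.*

*(ii) If $\Lambda_j\to\Lambda$ in $\mathcal E$ and $\Lambda_C\preceq\Lambda$, then there are copulas $C_j\to C$ with $\Lambda_{C_j}=\Lambda_j$.*

*(iii) If $D:\mathcal E\to\mathbb R$ is lower semicontinuous and nondecreasing, then $\tilde D$ is lower semicontinuous. In particular, $\{C:\Lambda_C\in L\}$ is closed for every closed lower set $L$.*

*(iv) Every fibre is a nonempty $G_\delta$ set. For open $O\subset\mathcal C$, the set $O^*=\{\Lambda_C:C\in O\}$ is an open upper set.*

*Proof.* (i) Along a subsequence, $(U,\mu_U^{C_j})$ converges in law to some $(U,M)$ with $M\sim\Lambda$. For continuous $g$ this gives $\int g\,dC=\mathbb E\int g(U,v)\,M(dv)$. Hence $\mu_U^C=\mathbb E[M\mid U]$.

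(ii) On an extension of the space carrying $U$, choose $M\sim\Lambda$ with $\mathbb E[M\mid U]=\mu_U^C$, and $M_j\sim\Lambda_j$ with $\mathbb E\,W(M_j,M)\to0$. Choose a Borel map $m_j:[0,1]\to\mathcal P$ such that $m_j(U)$ and $M_j$ have the same law given $U\in I$, for each $I\in\mathcal D_j$. Then $C_j(du,dv)=du\,m_j(u)(dv)$ is a copula with profile $\Lambda_j$. For Lipschitz $g$,
$$
\int g\,dC_j=\mathbb E\int g(U,v)\,M_j(dv)+O(2^{-j})\longrightarrow\int g\,dC .
$$

(iii) Let $C_j\to C$. Pass to a subsequence that realizes $\liminf\tilde D(C_j)$ and along which $\Lambda_{C_j}\to\Lambda$. By (i), the limit is at least $D(\Lambda)\ge\tilde D(C)$. For the second claim take $D=\mathbf 1_{\mathcal E\setminus L}$.

(iv) Fibres are nonempty by (ii), applied to the independence copula. By (2), the fibre of $\Lambda$ is
$$
\{C:\Lambda_C\preceq\Lambda\}\cap\bigcap_{l\ge1}\{\tilde\xi>\xi(\Lambda)-1/l\},
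$$
which is $G_\delta$ by (iii). Part (ii) with a constant sequence shows that $O^*$ is an upper set. Part (ii) with $\Lambda=\Lambda_C$ shows that it is open. ∎

### 2.2 Properties of $e(T)$

The mean of a Borel estimator need not be continuous in $C$. We restore continuity with Owen's scrambling [21]. Let $(\varepsilon_w)$ be independent fair bits indexed by finite binary words, independent of the data. The random map $\Theta$ replaces the $i$th binary digit $u_i$ of $u$ by $u_i+\varepsilon_{u_1\cdots u_{i-1}}$ modulo 2. Every realization $\theta$ preserves $\lambda$ and is invertible outside a null set. Thus the law of $(\theta U,V)$ is a copula with the same profile as that of $(U,V)$.

**Lemma 2.2.** *If $\hat T_n$ is bounded and Borel, then*
$$
s_n(C)=\mathbb E_C\,\hat T_n\big((\Theta U_1,V_1),\dots,(\Theta U_n,V_n)\big)
$$
*is continuous on $\mathcal C$.*

*Proof.* If $n$ points lie in distinct intervals $I_1,\dots,I_n\in\mathcal D_k$, the joint law of their images under $\Theta$ depends only on these intervals. Indeed, all digits of the images after the $k$th are independent fair bits. Up to an error of at most $n^22^{-k}\|\hat T_n\|_\infty$, the number $s_n(C)$ is therefore a finite sum of terms
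$$
\int_{[0,1]^n}g_{I_1,\dots,I_n}(v)\prod_{i=1}^nf_{I_i}^C(v_i)\,dv,
$$
where the functions $g_{I_1,\dots,I_n}$ are bounded and do not depend on $C$. Tensor products of weakly convergent sequences in $L^2$ converge weakly, so each term is continuous by (3). Letting $k\to\infty$ exhibits $s_n$ as a uniform limit of continuous functions. ∎

**Theorem 2.3.** *Let $T$ be a measure of directed dependence and $c\ge0$. The following are equivalent:*

*(i) $e(T)\le c$.*

*(ii) For every $a\in\mathbb R$ there are $F_\sigma$ sets $G_a^+,G_a^-\subset\mathcal C$ with*
$$
\{\tilde T>a+c\}\subset G_a^+\subset\{\tilde T\ge a-c\},\qquad
\{\tilde T<a-c\}\subset G_a^-\subset\{\tilde T\le a+c\}.
$$

*(iii) There are uniformly bounded continuous functions $S_n:\mathcal E\to\mathbb R$ with*
$$
\limsup_{n,j\to\infty}|S_n(\Lambda_j)-T(\Lambda)|\le c\qquad\text{whenever }\Lambda_j\nearrow\Lambda. \tag{4}
$$

*Proof.* *(i) implies (ii).* For each $l\ge1$, take estimators with worst-case asymptotic error at most $c+1/l$, truncated at $\pm\|T\|_\infty$. Lemma 2.2 gives continuous functions $s_n^l$. Conditioning on $\Theta$ and applying Fatou's lemma gives $\limsup_n|s_n^l-\tilde T|\le c+1/l$ everywhere. Then
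$$
G_a^+=\bigcup_{l,N}\ \bigcap_{n\ge N}\{s_n^l\ge a+1/l\},\qquad
G_a^-=\bigcup_{l,N}\ \bigcap_{n\ge N}\{s_n^l\le a-1/l\}
$$
have the required properties.

*(ii) implies (iii).* Call $B\subset\mathcal E$ a *cell* if $B=L\setminus L'$ for closed lower sets $L,L'$. With the convention $\rho(\cdot,\emptyset)=1$, put
$$
\chi_{B,n}=\big(1-n\rho(\cdot,L)\big)_+\,\min\{1,n\rho(\cdot,L')\}.
$$
Let $\Lambda_j\nearrow\Lambda$. A closed lower set containing $\Lambda$ contains every $\Lambda_j$. One that misses $\Lambda$ is eventually at a distance from $\Lambda_j$ bounded away from zero. Hence
$$
\chi_{B,n}(\Lambda_j)=\mathbf 1_B(\Lambda)\quad\text{for all large }n,j. \tag{5}
$$

We move the sets $G_a^\pm$ to $\mathcal E$ by a category argument along fibres, a standard device for open maps; compare [10]. For closed $G\subset\mathcal C$ and $O$ in a countable base of $\mathcal C$, the set $O^*\setminus(O\setminus G)^*$ is a cell by Lemma 2.1(iv). It consists of the profiles whose fibre meets $O$, and meets it only inside $G$. If a fibre is covered by countably many closed sets $G$, Baire's theorem on that fibre places its profile in one of the corresponding cells.

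Apply this to countably many closed sets with union $G_a^+$. We obtain countably many *positive* cells that cover $\{T>a+c\}$ and lie in $\{T\ge a-c\}$. In the same way, $G_a^-$ gives *negative* cells that cover $\{T<a-c\}$ and lie in $\{T\le a+c\}$. List all of them, with their signs, as $B_1,B_2,\dots$, and define
$$
\tau_{a,n}=\sum_{\substack{l\le n\\ B_l\text{ positive}}}\chi_{B_l,n}\prod_{l'<l}(1-\chi_{B_{l'},n})\in[0,1].
$$
Use (5) for the cells up to the first one containing $\Lambda$. For all large $n,j$ it gives
$$
\tau_{a,n}(\Lambda_j)=
\begin{cases}1&\text{if }a<T(\Lambda)-c,\\ 0&\text{if }a>T(\Lambda)+c.\end{cases} \tag{6}
$$

Enumerate the rationals as $a_1,a_2,\dots$. To define $S_n$, start from $x=0$ and, for $i=n,n-1,\dots,1$, replace $x$ by
$$
\tau_{a_i,n}\max\{x,a_i\}+(1-\tau_{a_i,n})\min\{x,a_i\}.
$$
The result is a continuous function on $\mathcal E$.

Fix $i$ with $a_i>T(\Lambda)+c$, and evaluate at $\Lambda_j$ for large $n,j$. By (6), $x\le a_i$ after step $i$. Each later step $l<i$ preserves this inequality: either $a_l\le a_i$, or the step takes a minimum by (6). Thus $\limsup_{n,j} S_n(\Lambda_j)\le T(\Lambda)+c$. The lower bound is symmetric. Truncation at $\pm\|T\|_\infty$ makes the $S_n$ uniformly bounded and preserves (4).

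*(iii) implies (i).* The functions $s_m(C)=S_m(\Lambda_{C,m})$ are continuous, and $\limsup_m|s_m-\tilde T|\le c$. Let $\hat C_n$ be the empirical checkerboard copula. By the law of the iterated logarithm for empirical distribution functions,
$$
d_\infty(\hat C_n,C)\le n^{-1/4}\quad\text{eventually, almost surely.} \tag{7}
$$
Let $m_n\to\infty$ so slowly that the modulus of continuity of $s_{m_n}$ at $n^{-1/4}$ tends to zero. Then $s_{m_n}(\hat C_n)$ has asymptotic error at most $c$. ∎

**Corollary 2.4.** *If $\Lambda_j\nearrow\Lambda$, then $\limsup_j|T(\Lambda_j)-T(\Lambda)|\le2e(T)$. In particular, $J(T)\le2e(T)$.*

*Proof.* Take $c=e(T)$. By (4) for constant sequences, there are $n_j\ge j$ with $|S_{n_j}(\Lambda_j)-T(\Lambda_j)|\le c+1/j$. Now apply (4) to $(\Lambda_j)$. ∎

We can now describe all measures with $e(T)=0$. The proof adapts the classical transfinite exhaustion of a function of Baire class one. The estimator in its last step is Donoho's one-sided neighborhood procedure [14].

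**Theorem 2.5.** *For a measure of directed dependence $T$, the following are equivalent:*

*(i) $e(T)=0$.*

*(ii) Every nonempty compact $K\subset\mathcal E$ has a $\preceq$-maximal element at which $T|_K$ is continuous.*

*(iii) $T=g\circ D$, where $D:\mathcal E\to[0,1]$ is lower semicontinuous and nondecreasing, and $g:D(\mathcal E)\to\mathbb R$ is left-continuous.*

*Proof.* *(i) implies (ii).* By Theorem 2.3 with $c=0$, the sets $\{\tilde T>a\}=\bigcup_lG^+_{a+1/l}$ and $\{\tilde T<a\}=\bigcup_lG^-_{a-1/l}$ are $F_\sigma$. So $\tilde T$ is of Baire class one, as is the lower semicontinuous function $\tilde\xi$. Their restrictions to the compact set $\{C:\Lambda_C\in K^\downarrow\}$ have a common continuity point $C$ [16, Theorem 24.14].

Suppose that $\Lambda_C\preceq\Lambda\in K$. By Lemma 2.1(ii), $C$ is a limit of copulas with profile $\Lambda$, so $\xi(\Lambda_C)=\xi(\Lambda)$. By (2), $\Lambda_C=\Lambda$. Thus $\Lambda_C$ belongs to $K$ and is maximal there. If $\Lambda_j\to\Lambda_C$ in $K$, the same lemma lifts this sequence to copulas converging to $C$. Hence $T(\Lambda_j)\to T(\Lambda_C)$.

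*(ii) implies (iii).* Fix $m\ge1$. A nonempty closed lower set $L$ has a maximal element with an open neighborhood $O$ such that $T$ oscillates by at most $1/m$ on $L\cap O$. The closed lower set $L'=(L\setminus O)^\downarrow\subset L$ omits this element, and $L\setminus L'\subset O$.

Iterate this operation from $\mathcal E$, taking intersections at limit ordinals. Since $\mathcal E$ is second countable, the resulting sets $L^m_\alpha$ become empty at a countable ordinal $\gamma_m$; we keep them empty afterwards. Let $\alpha_m(\Lambda)$ be the ordinal $\alpha$ with $\Lambda\in L^m_\alpha\setminus L^m_{\alpha+1}$. Profiles with the same $\alpha_m$ have values of $T$ within $1/m$.

For each of the countably many finite sequences $s=(s_1,\dots,s_m)$ with $s_i\le\gamma_i$, let
$$
L_s=\bigcap_{i\le m}L^i_{s_i}\ \cup\ \bigcup_{i\le m}\Big(L^i_{s_i+1}\cap\bigcap_{l<i}L^l_{s_l}\Big).
$$
This closed lower set consists of the profiles for which $(\alpha_1,\dots,\alpha_m)$ is lexicographically at least $s$. The sets $L_s$ are therefore totally ordered by inclusion, and so are the index sets $N(\Lambda)=\{s:\Lambda\notin L_s\}$. Choose weights $w_s>0$ with sum 1 and put
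$$
D(\Lambda)=\sum_{s\in N(\Lambda)}w_s .
$$
Then $D$ is lower semicontinuous and nondecreasing.

Fix $\Lambda$ and $m$. Let $s=(\alpha_1(\Lambda),\dots,\alpha_m(\Lambda))$, and obtain $s^+$ by adding one to the last entry. Suppose that
$$
D(\Lambda)-w_{s^+}<D(\Lambda')\le D(\Lambda).
$$
Then $N(\Lambda')\subset N(\Lambda)$ and $s^+\in N(\Lambda')$, so $\Lambda'\in L_s\setminus L_{s^+}$. It follows that $\alpha_m(\Lambda')=\alpha_m(\Lambda)$ and $|T(\Lambda')-T(\Lambda)|\le1/m$. Since $m$ is arbitrary, $T$ is a left-continuous function of $D$.

*(iii) implies (i).* By Lemma 2.1(iii), the minimum
$$
\hat D_n=\min\{\tilde D(C'):d_\infty(C',\hat C_n)\le n^{-1/4}\}
$$
is attained. It depends only on the ranks, so $g(\hat D_n)$ is measurable. By (7), almost surely $\hat D_n\le\tilde D(C)$ for large $n$, and the minimizers converge to $C$. Lower semicontinuity gives $\hat D_n\to\tilde D(C)$. Left-continuity then gives $g(\hat D_n)\to\tilde T(C)$. ∎

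### 2.3 Examples

The examples use Theorem 1.1, whose proof does not depend on them. Note that $e$ is a seminorm. We also use the following consequence of Corollary 2.4. If $T\ge0$ vanishes for all finitely valued predictors, then
$$
e(T)=\tfrac12\sup T. \tag{8}
$$
Indeed, $J(T)=\sup T$, and a constant estimator attains the bound.

**Example 2.6 (The dependence function $\phi$).** For a finitely valued predictor, the conditional laws of $V$ have no atoms. So (8) applies to $\pi_t=\mathbb P(|V-V'|=t)$, and in particular $e(\phi(0))=1/2$. For $0<t<1$, write
$$
\phi(t)=\bar\phi(t)+\tfrac12\pi_t,\qquad
\bar\phi(t)=\tfrac12\big(\phi(t-)+\phi(t)\big)=-\mathbb E\,\operatorname{sgn}(V-V'-t).
$$

We first show that $J(\bar\phi(t))=0$. Given a discretization, let $\mathbf Z_j$ be a conditionally independent copy of $\mathbf X$ given $\mathbf X^{(j)}$. Let $q(\mathbf x,\cdot)$ be the conditional quantile function of $V$. Let $\eta,\eta'$ be independent uniform variables, independent of $(\mathbf X,\mathbf Z_j)$, and set
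$$
V=q(\mathbf X,\eta),\quad V'=q(\mathbf X,\eta'),\quad V_j=q(\mathbf Z_j,\eta),\quad V_j'=q(\mathbf Z_j,\eta').
$$
Then $(V,V_j')$ is the Markov product for $\mathbf X^{(j)}$. By martingale convergence, $g(\mathbf X,\eta,\eta')-g(\mathbf Z_j,\eta,\eta')\to0$ in $L^2$ for every bounded Borel $g$. Hence $V_j'\to V'$ in probability, and the events $E=\{V-V'=t\}$ and $E_j=\{V_j-V_j'=t\}$ satisfy $\mathbb P(E\triangle E_j)\to0$.

Outside $E$, the sign of $V-V_j'-t$ converges in probability to that of $V-V'-t$. On $E\cap E_j$ it equals $\operatorname{sgn}(V-V_j)$. Exchanging $\mathbf X$ and $\mathbf Z_j$ preserves this event and reverses this sign, so the event contributes zero. Thus $J(\bar\phi(t))=0$. Theorem 1.1 and (8) now give
$$
e(\bar\phi(t))=0,\qquad e(\phi(t))=\tfrac14\sup\pi_t .
$$

It remains to maximize $\pi_t$. Split $[0,1]$ into the chains $\{v,v+t,\dots\}\cap[0,1]$ with $v\in[0,t)$. Color each chain alternately with two colors, which occur in proportions $\alpha$ and $\beta=1-\alpha$. If $\mu$ gives them masses $x$ and $y$ with $x+y>0$, the chain contributes to $\mu^{\otimes2}(|v-v'|=t)$ at most
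$$
2xy\le\frac{2xy}{x+y}\le2\beta^2x+2\alpha^2y .
$$
Hence $\mu^{\otimes2}(|v-v'|=t)\le\int b\,d\mu$, where $b=2\beta^2$ on the first color and $b=2\alpha^2$ on the second. The mean of $b$ over a chain is $2\alpha\beta$. Up to a null set, the chains of odd length have length $m$, with $m$ as in (1), and their starting points have measure $\ell=t-|1-mt|$. Therefore
$$
\pi_t\le\int b\,d\lambda=\frac{1-m\ell}{2}+m\ell\,\frac{1-m^{-2}}2=\frac12-\frac{\ell}{2m}.
$$

For equality, let the predictor reveal the chain and a group within it. Split even chains into adjacent pairs, and leave chains of length one as they are. In a chain $v_0<\dots<v_{2r}$ with $r\ge1$, assign $v_{2i-1}$ to group $i$. Assign $v_{2i}$ to group $i$ with probability $i/r$, and to group $i+1$ otherwise. Each group then consists of a center of conditional mass $r/(2r+1)$ and its two neighbors, and yields the value $2\alpha\beta$. This proves (1).

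**Example 2.7 (Densities and singular parts).** Let $f_\mu$ be the density of the absolutely continuous part of $\mu$. For bounded continuous $\Phi$, the function $h(\mu)=\int\Phi(f_\mu)\,d\lambda$ defines a regular average.

Along a discretization, the conditional densities of $V$ form a likelihood-ratio martingale under $\mathbb P^{\mathbf X}\otimes\lambda$. It converges almost everywhere to the density of the absolutely continuous part. Hence $J(T_h)=0$, and $T_h$ has a consistent estimator as in Theorem 1.1. Neither convexity of $\Phi$ nor absolute continuity of the joint law is needed.

In contrast, (8) gives $e(T)=1/2$ for the expected singular mass and for the expected largest conditional atom.

**Example 2.8 (Functions of $\xi$).** For bounded $g:[0,1]\to\mathbb R$, we have $e(g(\xi))=0$ if and only if $g$ is left-continuous. Sufficiency follows from Theorem 2.5.

For necessity, let $U=V$ with probability $\alpha$, and let $U$ be an independent uniform variable otherwise. The profiles of these Fréchet copulas are continuous and increasing in $\alpha$, and $\xi=\alpha^2$. Now apply Corollary 2.4. In particular, for $0<c<1$ the hypothesis $\xi\le c$ can be tested consistently against its complement, whereas $\xi\ge c$ cannot.

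**Example 2.9 (Failure of the upper bound for general $T$).** For $0<q<1$, let $P_q$ be the set of mixtures of the uniform laws on $[0,q]$ and $[q,1]$. Put $T(\Lambda)=1$ if $\Lambda\ne\delta_\lambda$ and $\Lambda(P_q)=1$ for some rational $q$, and $T(\Lambda)=0$ otherwise.

The sets $P_q$ are closed and convex, and any two meet only in $\lambda$. Hence all stages of a discretization with $T=1$ share the same $q$. If there are infinitely many such stages, the limit also has $T=1$. Conversely, if the limit has $T=1$, so do all late stages. Thus $J(T)=0$.

Now let $C_q$ have density $1/q$ on $[0,q]^2$ and $1/(1-q)$ on $[q,1]^2$. It depends continuously on $q$, and $\tilde T(C_q)=\mathbf 1_{\mathbb Q}(q)$. The irrationals are not $F_\sigma$, so Theorem 2.3 with $a=1/2$ rules out $e(T)<1/2$. This is the obstruction in Cover's problem of testing whether a mean is rational [9, 11].

## 3 Estimation

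Write $\psi(\Lambda)=\int\mu\otimes\mu\,\Lambda(d\mu)$ for the law of the Markov product. With the notation of the introduction, define
$$
\hat\Lambda_n=\frac1n\sum_{i=1}^n\delta_{\hat\mu_i},\qquad
\hat\psi_n=\frac1{2n}\sum_{i=1}^n\big(\delta_{(r_i,r_{i+1})}+\delta_{(r_{i+1},r_i)}\big).
$$
We also write $W$ for the Wasserstein metric on the unit square with the maximum norm. The next lemma shows that, up to an error of known size, these statistics approach the truth from below in the Blackwell order.

**Lemma 3.1.** *There is a universal sequence $\epsilon_n\to0$ with the following property. For every $(Y,\mathbf X)$ with profile $\Lambda$, there are deterministic sequences $\Lambda_n\nearrow\Lambda$ and $\Lambda_n'\nearrow\Lambda$ such that, almost surely for all large $n$,*
$$
\rho(\hat\Lambda_n,\Lambda_n)\le\epsilon_n,\qquad W(\hat\psi_n,\psi(\Lambda_n'))\le\epsilon_n .
$$

*Proof.* Apply the distributional transform [23] to $\iota(\mathbf X_i)$, using the tie-breaking labels. This gives i.i.d. uniform variables $U_i$ in the same order as the sorted sample. Almost surely $\mathbf X_i$ is a function of $U_i$, and $U_i$ is a function of $\mathbf X_i$ and an independent label. So the law $C$ of $(U_i,V_i)$ has profile $\Lambda$.

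View the $U_i$ as points on a circle, and let $2\le k\le n-2$. Choose uniformly one of the $n$ blocks of $k$ consecutive observations. Let $A$ be the arc that contains the block and is bounded by the two adjacent observations. Once the indices of the block and of these two observations are specified, the only constraint is that the block lies inside $A$ and the remaining points lie outside. Given $A$, the observations of the block, listed in random order, are therefore i.i.d. with law $C(\cdot\mid U\in A)$. Their responses are i.i.d. with law
$$
M_A=\frac1{\lambda(A)}\int_A\mu_u^C\,du .
$$

The first listed observation $(U^*,V^*)$ is a uniformly chosen member of the sample, so it has law $C$. Also $M_A=\mathbb E[\mu^C_{U^*}\mid A]$. The law $\Lambda_{n,k}$ of $M_A$ thus satisfies $\Lambda_{n,k}\preceq\Lambda$.

Suppose that $k/n\to0$. Then $\mathbb E\lambda(A)=(k+1)/n\to0$. It follows that $\mathbb E[g(U^*)\mid A]-g(U^*)\to0$ in $L^1$, first for continuous $g$ on the circle and then, by approximation, for all $g\in L^1$. Take $g(u)=\mu_u^C([0,v])$ and integrate over $v$. This gives $\mathbb E\,W(M_A,\mu_{U^*}^C)\to0$. Hence $\Lambda_n=\Lambda_{n,k_n}$ and $\Lambda'_n=\Lambda_{n,2}$ both converge to $\Lambda$ from below.

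Define $\Lambda_n^\circ$ and $\psi_n^\circ$ like $\hat\Lambda_n$ and $\hat\psi_n$, with the $V_i$ in place of their normalized ranks. The conditional i.i.d. structure gives
$$
\mathbb E\psi_n^\circ=\psi(\Lambda_n'),\qquad \rho(\mathbb E\Lambda_n^\circ,\Lambda_n)\le k_n^{-1/2}.
$$
Changing one observation changes at most $2k_n$ blocks. For a 1-Lipschitz function $h:\mathcal P\to[0,1]$, the bounded differences inequality therefore yields
$$
\mathbb P\Big(\Big|\int h\,d\Lambda_n^\circ-\mathbb E\int h\,d\Lambda_n^\circ\Big|>n^{-1/8}\Big)\le2\exp(-n^{1/4}/8).
$$
These functions form a compact set in the uniform norm, so there are $\beta_n$-nets with at most $n$ elements and $\beta_n\to0$. By Kantorovich duality and the Borel–Cantelli lemma,
$$
\rho(\Lambda_n^\circ,\mathbb E\Lambda_n^\circ)\le n^{-1/8}+2\beta_n\quad\text{eventually, almost surely.}
$$
The same argument applies to $\psi_n^\circ$. Finally, by the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely all normalized ranks are eventually within $n^{-1/4}$ of the corresponding $V_i$. None of these error bounds depends on the distribution. ∎

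**Theorem 3.2.** *Let $T$ be a measure of directed dependence. The functions below can be chosen to depend only on $T$, and the bounds hold almost surely for every $(Y,\mathbf X)$.*

*(i) There are continuous $H_n:\mathcal Q\to\mathbb R$ with*
$$
\limsup_n|H_n(\hat\Lambda_n)-T(Y,\mathbf X)|\le e(T).
$$

*(ii) If $T$ is an average, regular or not, there are continuous $h_n:\mathcal P\to\mathbb R$ with*
$$
\limsup_n\Big|\frac1n\sum_{i=1}^nh_n(\hat\mu_i)-T(Y,\mathbf X)\Big|\le2e(T).
$$

*(iii) If $T=\mathbb E\,g(V,V')$ with $g$ bounded and Borel, there are continuous symmetric $g_n$ with*
$$
\limsup_n\Big|\frac1n\sum_{i=1}^ng_n(r_i,r_{i+1})-T(Y,\mathbf X)\Big|\le2e(T).
$$
*If $g$ depends only on $|v-v'|$, the $g_n$ can be chosen of the same form.*

*Proof.* Put $c=e(T)$ and take $S_n$ from Theorem 2.3(iii).

(i) Extend each $S_m$ continuously to $\mathcal Q$. Let $m_n\to\infty$ so slowly that the modulus of continuity of $S_{m_n}$ at $\epsilon_n$ tends to zero. Lemma 3.1 and (4) prove the claim for $H_n=S_{m_n}$.

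(ii) We linearize the $S_n$ by a separation argument of the kind used by Odell and Rosenthal [20]. Let $T=T_h$, and let $\mathcal A\subset C(\mathcal E)$ be the linear space of averages of continuous functions. If a finite signed measure $\sigma$ on $\mathcal E$ annihilates $\mathcal A$, then the signed measure $\int\Lambda\,\sigma(d\Lambda)$ on $\mathcal P$ vanishes. Hence $\int T\,d\sigma=0$.

For every $N$, the convex hull of $\{S_n:n\ge N\}$ has uniform distance at most $c$ from $\mathcal A$. Otherwise the Hahn–Banach theorem gives $c'>c$ and a signed measure $\sigma$ of norm one that annihilates $\mathcal A$ and satisfies $\int S_n\,d\sigma\ge c'$ for all $n\ge N$. This is impossible, because (4) and Fatou's lemma give
$$
\limsup_n\int S_n\,d\sigma=\limsup_n\int(S_n-T)\,d\sigma\le c .
$$

Choose $A_N\in\mathcal A$ within $c+1/N$ of this convex hull. Convex combinations of tails preserve (4), so
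$$
\limsup_{N,j\to\infty}|A_N(\Lambda_j)-T(\Lambda)|\le2c\qquad\text{whenever }\Lambda_j\nearrow\Lambda .
$$
Each $A_N$ extends to $\mathcal Q$ as the integral of a continuous function. Slowing down the index as in (i) completes the proof.

(iii) Repeat the argument with $\mathcal A$ the space of functions $\Lambda\mapsto\int g_0\,d\psi(\Lambda)$, where $g_0$ is continuous and symmetric. If $\sigma$ annihilates this space, the symmetric signed measure $\int\psi(\Lambda)\,\sigma(d\Lambda)$ vanishes, so again $\int T\,d\sigma=0$. Conclude with the second bound in Lemma 3.1. For the last assertion, replace $\psi(\Lambda)$ by its image under $(v,v')\mapsto|v-v'|$. ∎

## Conclusion

For regular averages, the best asymptotic error is determined within a sharp factor of two by a population calculation: discretize the predictor and pass to the limit. When this calculation returns the true value, an additive statistic of neighboring ranks is consistent. For the dependence functions of [18], it follows that $\kappa(t)$ and, for $0<t<1$, the midpoint version $\bar\phi(t)$ can be estimated without assumptions, while $\phi(t)$ carries the error (1).

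The functions in Theorem 3.2 are obtained nonconstructively, and we give no rates. For $d\ge2$, neighbors are defined by the order induced by $\iota$, not by Euclidean distance. Regularity is used only to prove $e(T)\le J(T)$, and we make no claim about this inequality for other averages.

## Appendix: Proof of Theorem 1.1

The lower bound is Corollary 2.4. For the upper bound we use the following theorem of Kechris, Louveau and Woodin [16, Theorem 21.22].

> Let $A,B$ be disjoint subsets of a Polish space, with $A$ analytic. If no $F_\sigma$ set contains $A$ and is disjoint from $B$, then there is a Cantor set $\mathcal K\subset A\cup B$ such that $\mathcal K\cap B$ is countable and dense in $\mathcal K$.

We combine the copulas in such a Cantor set into a single distribution whose discretization error exceeds $J(T)$. The construction is modeled on the martingales used in the theory of dentability [13, Chapter V].

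**Step 1: a Cantor set of copulas.** Let $T=T_h$ be a regular average and $J=J(T)$. We verify Theorem 2.3(ii) with $c=J$. It suffices to find $G_a^+$, since $G_a^-$ is obtained by replacing $h$ with $-h$ and $a$ with $-a$.

The sets $A=\{\tilde T>a+J\}$ and $B=\{\tilde T<a-J\}$ are Borel. Suppose that no $F_\sigma$ set contains $A$ and misses $B$. Take $\mathcal K$ as above and write
$$
\mathcal N=\mathcal K\cap B=\{N_1,N_2,\dots\}.
$$
Put $T_k(C)=T(\Lambda_{C,k})$. By the definition of $J$,
$$
T_k(C)<a\quad\text{for each }C\in\mathcal N\text{ and all sufficiently large }k. \tag{9}
$$

Define the seminorms
$$
\|C-C'\|_k=\max_{I\in\mathcal D_k}\|f_I^C-f_I^{C'}\|_{L^1}.
$$
They increase with $k$, because the density for a dyadic interval is the mean of the densities for its two halves. By (3), they are lower semicontinuous for $d_\infty$. By regularity, $T_k$ is continuous for $\|\cdot\|_k$.

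**Step 2: a random sequence of copulas.** We construct integers $p_1<p_2<\cdots$, numbers $\delta_j>0$ with $\delta_{j+1}\le\delta_j/2$, and a Markov chain $(C_j)$. Each $C_j$ will take finitely many values, all in $\mathcal N\setminus\{N_j\}$. Write $\mathcal H_j=\sigma(C_1,\dots,C_j)$ and start with $C_1=N_2$.

Suppose that $C_j$ has been constructed. By (9), choose $p_j$, larger than its predecessors, such that $T_{p_j}(C)<a$ for every value $C$ of $C_j$. Then choose $\delta_j$ so small that each of these finitely many values satisfies
$$
2\delta_j<d_\infty(C,N_j), \tag{10}
$$
$$
T_{p_j}(C')<a\quad\text{for all copulas }C'\text{ with }\|C'-C\|_{p_j}\le2\delta_j. \tag{11}
$$

Since $\mathcal K$ has no isolated points, each such $C$ is the limit of a sequence in $\mathcal N\setminus\{N_{j+1}\}$ lying within $d_\infty$-distance $\delta_j$ of $C$. By (3), the vectors $(f_I)_{I\in\mathcal D_{p_j}}$ converge weakly along this sequence, in a finite product of $L^2$ spaces. Mazur's lemma gives a finite convex combination of terms of the sequence that is within $\delta_j$ of $C$ for $\|\cdot\|_{p_j}$. Use its weights as the transition probabilities from $C$. This defines $C_{j+1}$, and
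$$
d_\infty(C_{j+1},C_j)\le\delta_j,\qquad
\big\|\mathbb E[C_{j+1}\mid\mathcal H_j]-C_j\big\|_{p_j}\le\delta_j. \tag{12}
$$

The chain converges to a random copula $C_\infty\in\mathcal K$ with $d_\infty(C_\infty,C_j)\le2\delta_j$. By (10), $C_\infty\ne N_j$ for every $j$. Hence $C_\infty\in A$.

The seminorms are convex and increase with their index. Summing the second bound in (12) therefore gives $\|\mathbb E[C_l\mid\mathcal H_j]-C_j\|_{p_j}\le2\delta_j$ for all $l\ge j$. By lower semicontinuity, the same bound holds for the copula $\bar C_j=\mathbb E[C_\infty\mid\mathcal H_j]$. Now (11) gives
$$
T_{p_j}(\bar C_j)<a. \tag{13}
$$

**Step 3: a single distribution.** Given the chain, draw $(U,V)$ from $C_\infty$. Each of $U$ and $V$ is uniform and independent of the chain. Take $V$ as the response, and set
$$
X=(U,C_1,C_2,\dots),\qquad X^{(j)}=(I_j,C_1,\dots,C_j),
$$
where $I_j\in\mathcal D_{p_j}$ is the interval containing $U$. A Borel injection encodes $X$ as a real random variable, and $(X^{(j)})$ is a discretization of $X$.

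The law of $V$ given $X$ is $\mu_U^{C_\infty}$. Its law given $X^{(j)}$ has density $f_{I_j}^{\bar C_j}$. Using $C_\infty\in A$ and (13), we obtain
$$
T(V,X)=\mathbb E\,\tilde T(C_\infty)>a+J,\qquad
T(V,X^{(j)})=\mathbb E\,T_{p_j}(\bar C_j)<a\quad\text{for all }j.
$$
The two equalities hold because $T$ is an average. The inequalities contradict the definition of $J$. Thus $G_a^+$ exists, and $e(T)\le J(T)$.

**Step 4: sharpness.** The regular average $\phi(0)$ takes values in $[0,1]$, vanishes for finitely valued predictors, and equals 1 under perfect dependence. So $J=1$, and the constant estimator $1/2$ shows that the lower bound is attained.

For the upper bound, consider the measures $\frac12(\delta_v+\delta_{v'})$ with $v\ne v'$. Let $h$ equal $1$ on these if $v-v'$ is irrational and $-1$ if it is rational, and let $h=0$ on all other measures. Then $T_h$ is regular and vanishes for finitely valued predictors, so $J(T_h)\le1$.

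For $0<t<1$, let $C^t$ be the law of $(U,\,U+\varepsilon t\bmod1)$, where $\varepsilon$ is an independent fair bit. The map $t\mapsto C^t$ is continuous, and $\tilde T_h(C^t)$ equals $1$ for irrational $t$ and $-1$ for rational $t$. If $e(T_h)<1$, Theorem 2.3 with $a=0$ would make the irrationals in $(0,1)$ an $F_\sigma$ set. Hence $e(T_h)=J(T_h)=1$.

**Step 5: the equivalences.** Statement 1 gives $e(T)=0$ after truncating the estimators, so statement 2 follows from the lower bound. Statement 2 gives $e(T)=0$ by the upper bound, so statement 3 follows from Theorem 3.2(ii). Statement 3 clearly implies statement 1. ∎
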